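\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A Sharp Logarithmic Threshold for Oversmoothing in\\
Attention-Based Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Ajorlou, Wu and Jadbabaie proved that attention-based graph neural networks (GNNs) oversmooth exponentially when the products of their weight matrices stay bounded, with an extra condition on the trajectory in the nonlinear case. We determine how fast these products may grow. The relevant quantity is the sharpness $M_t$ of layer $t$: the cumulative gain of the weights times the Lipschitz constant of the attention scores. For single-head networks with subexponential gain, $M_t\le(1+o(1))\log t$ forces exponential oversmoothing, while for every $c>1$ there is a ReLU network of width two with $M_t\sim c\log t$ that never oversmooths. The critical constant is $1$ on every connected non-bipartite graph. With multiple heads, on a graph with self-loops, it is exactly $1/\lceil\mathrm{diameter}/2\rceil$. The main tool is a new estimate for coalescing random walks. We also characterize the activation functions for which the extra trajectory condition can be dropped, and find the critical growth of the weights for GELU and SiLU.
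\end{abstract}

\section{Introduction}
A message-passing GNN repeatedly averages the representation of each node with those of its neighbors. In deep networks this can make all representations equal, a phenomenon called \emph{oversmoothing}~\cite{Li,Oono,Cai}. Graph attention networks (GATs)~\cite{GAT,GATv2} choose the averaging weights from the data, so one may hope that they can keep different nodes apart.

Wu, Ajorlou, Wu and Jadbabaie~\cite{Wu} showed that they cannot, provided that the products $|W^{(0)}|\cdots|W^{(t)}|$ of the weight matrices are bounded in $t$. Boundedness is the starting point of their proof. It keeps the attention scores bounded, so that every edge receives attention at least $\epsilon>0$ in every layer. If the products grow, however slowly, there may be no such $\epsilon$, and attention can gradually disconnect the graph. This raises the question of how much growth attention needs in order to prevent oversmoothing.

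We answer this question exactly. The necessary growth is logarithmic in the depth, and for a single head its constant does not depend on the graph. The second fact is not visible from a lower bound on the edge weights. If two nodes need $r$ steps to reach a common node, such a bound gives a contraction of order $\epsilon^r$. We show that when the scores are computed from the features being averaged, essentially only one factor of $\epsilon$ is lost.

\medskip
\noindent\textbf{Our contributions are the following:}
\begin{itemize}
\item We replace the boundedness assumption of~\cite{Wu} by a growth condition that is necessary and sufficient on every graph (Theorem~\ref{thm:main}). In particular, the weight products may grow like $o(\log t)$ for GAT and GATv2, and like $o(\sqrt{\log t})$ for dot-product attention. Neither order can be improved.
\item We find the threshold for multi-head attention on every graph with self-loops (Theorem~\ref{thm:multi}). It is smaller than the single-head threshold by a factor of half the diameter, rounded up.
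\item For nonlinear activations, the main theorem of~\cite{Wu} has an additional hypothesis $(\star)$ on the trajectory. We characterize the activations for which it can be removed (Theorem~\ref{thm:act}). We also extend the case $(\star)$ to growing weights and find the exact thresholds for GELU and SiLU (Theorem~\ref{thm:gelu}).
\end{itemize}

\section{Related Work}
\paragraph{Oversmoothing in GNNs}
Exponential oversmoothing of graph convolutions was proved in~\cite{Oono,Cai}. Normalized measures are studied in~\cite{Roth,Chen,Zhang}. Zhang et al.~\cite{Zhang} allow $1$-Lipschitz activations and layer-dependent aggregation. Their criterion asks that a product of norms of the weights and of the projected aggregation operators tend to zero, so it presupposes control of the attention matrices along the trajectory. They also prove rank collapse for nonnegative networks under contraction in Hilbert's metric.

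\paragraph{Theory of deep attention}
The closest work is~\cite{Wu}, whose theorem we recall in Section~\ref{sec:assumptions}. Dong et al.~\cite{Dong} proved rank collapse for pure self-attention under a smallness condition. Wu et al.~\cite{Masks} treat masked self-attention with bounded weight products, and obtain a contraction of order $\epsilon$ raised to the radius of the mask. In the other direction, Ma et al.~\cite{Ma} show that sufficiently intense attention delays oversmoothing on contextual stochastic block models. Geshkovski et al.~\cite{Meta} show that clusters in a continuous-time attention model on the sphere survive for exponentially long times. Our counterexamples rely on the same effect, namely that a large score gap makes the leakage between clusters exponentially small. We know of no earlier matching bounds on the growth needed to prevent oversmoothing.

\paragraph{Time-inhomogeneous Markov chains}
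Logarithmic thresholds are familiar from simulated annealing, where Hajek~\cite{Hajek} identified the critical constant for a fixed energy landscape. Here the landscape is produced by the features and changes with them. We borrow coalescing walks from the duality theory of the voter model~\cite{HL}. The sufficient condition for multi-head attention uses the classical scrambling argument~\cite{Hajnal}.

\section{Problem Setup}
\subsection{Notations}
Let $\cG$ be an undirected graph on $[N]=\{1,\dots,N\}$, $N\ge2$, possibly with self-loops, and let $\cN_i$ be the set of neighbors of $i$. For a matrix $X$, we write $X_i$ for row $i$, $X_{\cdot c}$ for column $c$ (a \emph{channel}), and $|X|$ for the entrywise absolute value. Inequalities between vectors or matrices are entrywise. We fix an arbitrary norm $\|\cdot\|$ on row vectors in $\R^d$.

Let $r=r(\cG)$ be the least positive integer such that from any two nodes there are walks of length $r$ to a common node. It is finite if $\cG$ is connected and non-bipartite. If $\cG$ is connected and has all self-loops, then $r=\lceil\diam(\cG)/2\rceil$.

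\subsection{Attention-based GNNs}
Starting from $X^{(0)}=X\in\R^{N\times d}$, layer $t$ computes
\begin{equation}\label{eq:model}
\begin{gathered}
Y^{(t)}=X^{(t)}W^{(t)},\qquad
e^{(t)}_{ij}=\Psi^{(t)}\big(Y^{(t)}_i,Y^{(t)}_j\big),\\
P^{(t)}_{ij}=\frac{\exp e^{(t)}_{ij}}{\sum_{k\in\cN_i}\exp e^{(t)}_{ik}}\quad(j\in\cN_i),\qquad
X^{(t+1)}=\sigma\big(P^{(t)}Y^{(t)}\big).
\end{gathered}
\end{equation}
Here $P^{(t)}_{ij}=0$ for $j\notin\cN_i$, and $\sigma$ acts entrywise. This is the model of~\cite{Wu}, except that the attention function may depend on the layer. By a \emph{network} we mean such a system together with its input.

\subsection{Measure of oversmoothing}
As in~\cite{Wu}, put $\mu(X)=\|X-\frac1N\1\1^\top X\|_F$. A network \emph{oversmooths} if $\mu(X^{(t)})\to0$. It \emph{oversmooths exponentially} if $\mu(X^{(t)})\le Cq^t$ for some $C$ and some $q<1$.

\subsection{Assumptions}\label{sec:assumptions}
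The assumptions of~\cite{Wu} are as follows.
\begin{itemize}
\item[\textbf{A1}] $\cG$ is connected and non-bipartite.
\item[\textbf{A2}] All layers use one continuous attention function $\Psi$.
\item[\textbf{A3}] The matrices $|W^{(0)}|\cdots|W^{(t)}|$ are bounded in $t$.
\item[\textbf{A4}] $\sigma(0)=0$, and $0\le\sigma(x)/x\le1$ for $x\ne0$.
\end{itemize}
Theorem~1 of~\cite{Wu} gives exponential oversmoothing under \textbf{A1}--\textbf{A4} if $\sigma$ is the identity or if the following holds.\footnote{We state $(\star)$ for the pre-activations, which is how it enters the proof in~\cite{Wu}.}
\begin{itemize}
\item[$(\star)$] There are $K\ge1$ and $0<\delta_0<1$ such that each block $\{kK,\dots,kK+K-1\}$ contains a layer $t$ at which every column of $P^{(t)}Y^{(t)}$ has an entry $z$ with $|\sigma(z)|\le\delta_0|z|$.
\end{itemize}

We keep \textbf{A1} throughout. To measure the growth of the weights, let $\cD_\sigma$ be the set of $d\times d$ diagonal matrices whose diagonal entries are difference quotients $(\sigma(x)-\sigma(y))/(x-y)$. Define the \emph{gain}
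\[
g_t=\sup\Big\{\big\|(X_i-X_j)W^{(0)}D_1W^{(1)}\cdots D_tW^{(t)}\big\| :\ i,j\in[N],\ D_1,\dots,D_t\in\cD_\sigma\Big\}.
\]
Such products are a standard way to bound Lipschitz constants of feedforward networks~\cite{CP}. The gain involves neither the edges of the graph nor the attention. If $\sigma$ is $1$-Lipschitz, then $g_t\le Cw_t$, where
\[
w_t=\min\Big\{\big\||W^{(0)}|\cdots|W^{(t)}|\big\|_{\max},\ \prod_{s=0}^t\|W^{(s)}\|_2\Big\}.
\]
Our assumptions are the following.
\begin{itemize}
\item[\textbf{B1}] $\sigma$ is Lipschitz.
\item[\textbf{B2}] There are numbers $b,L_t\ge0$ such that
$|e^{(t)}_{ij}-e^{(t)}_{ik}|\le b+L_t\|Y^{(t)}_j-Y^{(t)}_k\|$
for all $t$, all $i$ and all $j,k\in\cN_i$.
\item[\textbf{B3}] $g_t\le e^{o(t)}$.
\end{itemize}
For GAT and GATv2, \textbf{B2} holds with $b=0$ and $L_t$ the Lipschitz constant of $\Psi^{(t)}$ in its second argument. For dot-product scores $xB^{(t)}y^\top$ with bounded matrices $B^{(t)}$, it holds with $b=0$ and $L_t=C\max_i\|Y_i^{(t)}\|$. Under \textbf{A2}--\textbf{A4} the scores are bounded, so it holds with $L_t=0$.

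\begin{definition}
The \emph{sharpness} of layer $t$ is $M_t=L_tg_t$. A \emph{schedule} is a positive nondecreasing sequence $m=(m_t)$ with $m_t\le e^{o(t)}$. A network \emph{follows} $m$ if $M_t\le m_t$ for all large $t$. We write
\[
\tau(m)=\liminf_{t\to\infty}\frac{m_t}{\log t}.
\]
\end{definition}

\section{Main Results}
We first bound differences of features by the probability that two random walks have not met (Section~\ref{sec:walks}). Section~\ref{sec:barrier} contains the key estimate on the meeting time, and Section~\ref{sec:growth} treats growing sharpness. These combine into the main theorem in Section~\ref{sec:main}. Sections~\ref{sec:multi} and~\ref{sec:act} concern multiple heads and general activations. All proofs are in the appendices.

\subsection{Attention-based GNNs and coalescing random walks}\label{sec:walks}
Fix a network, so that the $P^{(t)}$ are fixed matrices. Let $F_t:[N]\to[N]$ be random maps with $\Pr(F_t(i)=j)=P^{(t)}_{ij}$, all values $F_t(i)$ being independent. For $s\le t$ put
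\[
F_{s,t}=F_s\circ\cdots\circ F_{t-1},\qquad
h_{s,t}(i,j)=\Pr\big(F_{s,t}(i)\ne F_{s,t}(j)\big),\qquad
H_t=\max_{i,j}h_{0,t}(i,j),
\]
where $F_{t,t}$ is the identity. Thus a walk starts from each node at depth $t$ and moves toward the input, and walks that meet stay together. By independence,
\begin{equation}\label{eq:markov}
h_{0,t}(i,j)\le H_s\,h_{s,t}(i,j).
\end{equation}
In particular $H_t$ is nonincreasing. Also $H_r<1$, because every edge has positive weight.

\begin{lemma}\label{lem:dual}
Under \textup{\textbf{B1}}, $\|Y^{(t)}_i-Y^{(t)}_j\|\le g_t\,h_{0,t}(i,j)$ for all $i,j,t$. Moreover $\mu(X^{(t+1)})\le Cg_tH_{t+1}$, with $C$ independent of $t$.
\end{lemma}

Together with \textbf{B2} and~\eqref{eq:markov}, this gives
\begin{equation}\label{eq:feedback}
|e^{(t)}_{ij}-e^{(t)}_{ik}|\le b+M_tH_s\,h_{s,t}(j,k)\qquad(j,k\in\cN_i,\ s\le t).
\end{equation}
So a node can strongly prefer one neighbor to another only if the walks from those neighbors have a substantial chance of staying apart.

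\subsection{A meeting time with a graph-independent exponent}\label{sec:barrier}
Suppose that score gaps are at most $b+M$. Two walks may have to cross several edges of weight about $e^{-M}$ in order to meet, which suggests a meeting time whose exponent grows with the diameter. The constraint~\eqref{eq:feedback} excludes this.

\begin{lemma}\label{lem:barrier}
For $M\ge1$ there are positive integers $T(M)$, depending only on $M$, $\cG$ and $b$, with
\[
\log T(M)=M+O(\log M)\qquad(M\to\infty),
\]
such that the following holds. If
\begin{equation}\label{eq:hyp}
|e^{(t)}_{ij}-e^{(t)}_{ik}|\le b+M\,h_{s_0,t}(j,k)
\end{equation}
for all $s_0\le t<s_0+T(M)$, all $i$ and all $j,k\in\cN_i$, then $h_{s_0,s_0+T(M)}(i,j)\le1/2$ for all $i,j$.
\end{lemma}

The proof is a downward induction on the number of walks. Suppose that any $p+1$ walks very probably contain a pair that meets, and consider $p$ walks. If none of them stands at a node with very uneven attention, they can take any prescribed step at constant cost. Otherwise, one of them has two possible moves whose continuations have a substantial chance of staying apart. These two continuations and the other $p-1$ walks form $p+1$ walks. Hence one of the two moves gives a substantial chance of a meeting among the $p$ walks, and only one improbable step has been used.

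\subsection{Growing sharpness}\label{sec:growth}
The next lemma turns an estimate at fixed sharpness into exponential decay. We state it for abstract sequences because it is used several times.

\begin{lemma}\label{lem:cool}
Let $H_t\in[0,1]$ be nonincreasing and not identically $1$. Let $\alpha>0$, and let $M_t\ge0$ satisfy $M_t\le m_t$ for all large $t$, where $m$ is a schedule with $\tau(m)\le1/\alpha$. Suppose there are positive integers $T(M)\le e^{(\alpha+o(1))M}$, $M\ge1$, such that for all $s$ and $M$,
\[
M_tH_s\le M\ \text{ for all }s\le t<s+T(M)\quad\Longrightarrow\quad H_{s+T(M)}\le H_s/2 .
\]
Then $H_t\le C\,2^{-t/T(1)}$ for some $C$.
\end{lemma}

For the converse, we construct networks whose total leakage is small. We set $\gamma_{-1}=1$ throughout.

\begin{lemma}\label{lem:example}
Let $0<\eta\le1/4$, $1\le T\le\infty$, and let $\gamma_0,\gamma_1,\ldots>0$ satisfy
\begin{equation}\label{eq:leak}
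N\sum_{t<T}e^{-(1-2\eta)\gamma_t}\le\eta .
\end{equation}
There is a ReLU network of width two on $\cG$ with the following properties.
\begin{enumerate}
\item $W^{(t)}$ is $\gamma_t/\gamma_{t-1}$ times a permutation matrix. In the maximum norm, $g_t=\gamma_t$, and \textup{\textbf{B2}} holds with $b=0$ and $L_t=1$.
\item For all finite $t\le T$, $X^{(t)}=\gamma_{t-1}(\1-x^t,\,x^t)$, where $x^t\in[0,1]^N$ has an entry at most $\eta$ and an entry at least $1-\eta$.
\end{enumerate}
All layers use the same attention function. It is a GATv2 score if $\cG$ is complete with all self-loops, and a standard GAT score otherwise.
\end{lemma}

\subsection{Main theorem}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\cG$ be any graph satisfying \textup{\textbf{A1}}, and let $m$ be a schedule.
\begin{enumerate}
\item If $\tau(m)\le1$, then every network on $\cG$ that satisfies \textup{\textbf{B1}}--\textup{\textbf{B3}} and follows $m$ obeys
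\[
\mu(X^{(t)})\le Cq^t\qquad\text{for all }t\ge0 .
\]
Here $q<1$ depends only on $\cG$ and $b$, and $C$ depends on the network.
\item If $\tau(m)>1$, then some ReLU network of width two on $\cG$ satisfies \textup{\textbf{A2}} and \textup{\textbf{B1}}--\textup{\textbf{B3}}, follows $m$, and has
\[
\mu(X^{(t)})\to\infty,\qquad \inf_t\frac{\mu(X^{(t)})}{\|X^{(t)}\|_F}>0 .
\]
\end{enumerate}
\end{theorem}

The critical case $M_t\sim\log t$ therefore oversmooths. Above the threshold, oversmoothing fails even after normalization. In terms of the weights alone, we obtain the following relaxation of \textbf{A3}.

\begin{corollary}\label{cor:weights}
Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$. Oversmoothing is exponential for every input if either
\begin{enumerate}
\item the $\Psi^{(t)}$ are uniformly Lipschitz in their second argument and $w_t=o(\log t)$, or
\item $\Psi^{(t)}(x,y)=xB^{(t)}y^\top$ with bounded $B^{(t)}$, and $w_t=o(\sqrt{\log t})$.
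\end{enumerate}
On every graph satisfying \textup{\textbf{A1}}, both statements become false if $o$ is replaced by $O$.
\end{corollary}

There is also a version at finite depth. Let $M^*(T)$ be the infimum of all $M$ for which some network on $\cG$, satisfying \textbf{B1} and \textbf{B2} with $b=0$, has $M_t\le M$ for $t<T$ and $\max_{i,j}\|Y^{(T)}_i-Y^{(T)}_j\|>g_T/2$. This is the sharpness needed to retain half of the gain at depth $T$.

\begin{corollary}\label{cor:finite}
On every fixed graph satisfying \textup{\textbf{A1}}, $M^*(T)=\log T+O(\log\log T)$.
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:main}(1) uses \textup{\textbf{A1}} only through $r<\infty$. It therefore also covers directed masks with this property, such as the causal mask.
\end{remark}

\subsection{Comparison with multi-head attention}\label{sec:multi}
Now let each channel $c$ have its own scores $\Psi^{(t,c)}(Y^{(t)}_i,Y^{(t)}_j)$ and hence its own matrix $P^{(t,c)}$, so that
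\[
X^{(t+1)}_{\cdot c}=\sigma\big(P^{(t,c)}Y^{(t)}_{\cdot c}\big).
\]
This covers any number of concatenated heads, where each head may read all channels to compute its scores. We take $\sigma$ to be $1$-Lipschitz, use the maximum norm, and require \textbf{B2} for every head. In \textbf{B3} and in the definition of $M_t$, we replace $g_t$ by
\[
\bar g_t=\big\|\rho\,|W^{(0)}|\cdots|W^{(t)}|\big\|_\infty,\qquad \rho_c=\max_{i,j}|X_{ic}-X_{jc}| .
\]
We have $g_t\le\bar g_t$, with equality in Lemma~\ref{lem:example}. So the single-head threshold is still $1$ under this convention.

\begin{theorem}\label{thm:multi}
Let $\cG$ satisfy \textup{\textbf{A1}}, and let $m$ be a schedule.
\begin{enumerate}
\item If $\tau(m)\le1/r$, every such multi-head network that follows $m$ oversmooths exponentially.
\item If $\cG$ has all self-loops and $\tau(m)>1/r$, some such network with ReLU activation follows $m$ and has $\mu(X^{(t)})\to\infty$.
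\end{enumerate}
\end{theorem}

In part (2), the number of heads depends on $\cG$ and the attention functions depend on the layer. Auxiliary heads give the nodes distinct labels. The main head can then use sharp attention even where its own channel is nearly constant.

\subsection{General activation functions}\label{sec:act}
We return to a single head and consider any $\sigma$ satisfying \textbf{A4}. If $\sigma$ has slopes larger than $1$, as GELU and SiLU do, then $g_t$ may grow exponentially even under \textbf{A3}. We work instead with
\[
R_t=\big\|\bar x\,|W^{(0)}|\cdots|W^{(t)}|\big\|_\infty,\quad \bar x_c=\max_i|X_{ic}|,
\qquad
\delta(R)=\inf_{0<|x|\le R}\Big(1-\frac{\sigma(x)}x\Big).
\]

\begin{theorem}\label{thm:act}
For $\sigma$ satisfying \textup{\textbf{A4}}, the following are equivalent.
\begin{enumerate}
\item[(a)] Every network with activation $\sigma$ that satisfies \textup{\textbf{A1}}--\textup{\textbf{A3}} oversmooths.
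\item[(b)] Every such network oversmooths exponentially.
\item[(c)] $\sigma$ is $1$-Lipschitz, or $\delta(R)>0$ for all $R>0$.
\end{enumerate}
\end{theorem}

Condition (c) holds for ReLU, LeakyReLU, tanh, GELU and SiLU. It fails for hard swish, $\sigma(x)=x\min\{\max\{x+3,0\},6\}/6$, since $\sigma(2)=5/3$ and $\sigma(3)=3$. Thus \textbf{A1}--\textbf{A4} alone do not imply oversmoothing. The example in~\cite[Remark~3]{Wu} does not decide this point: it prescribes diagonal matrices in place of $\sigma$, and no activation realizes them because its aggregation operator has identical rows.

\begin{theorem}\label{thm:gelu}
Assume \textup{\textbf{A1}} and \textup{\textbf{A4}}.
\begin{enumerate}
\item If $(\star)$ and \textup{\textbf{B2}} hold, $R_t\le e^{o(t)}$ and $L_tR_t=o(\log t)$, then oversmoothing is exponential.
\item For arbitrary attention functions, oversmoothing is exponential if
\[
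R_t\le(1+o(1))\sqrt{2\log t}\quad\text{(GELU)},\qquad R_t\le(1+o(1))\log t\quad\text{(SiLU)}.
\]
In both cases this fails on some graph if $1+o(1)$ is replaced by $c+o(1)$ with $c>1$.
\end{enumerate}
\end{theorem}

The linear and nonlinear parts of~\cite[Theorem~1]{Wu} follow from Theorem~\ref{thm:main}(1) and Theorem~\ref{thm:gelu}(1), respectively, with $L_t=0$.

\section{Conclusion}
Single-head attention can prevent oversmoothing at subexponential gain precisely when its sharpness is allowed to exceed $\log t$ by a constant factor. The graph enters the threshold only when there are several heads. These are worst-case statements: our counterexamples are constructed by hand, and we do not claim that training finds them. We have not optimized $q$ or the lower-order terms in Lemma~\ref{lem:barrier}, which depend badly on $N$. Their true size, and the threshold for a fixed number of heads, are left open.

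\appendix

\section{Proof of Lemma~\ref{lem:dual}}
Let $\cK_t$ be the convex hull of the vectors in the definition of $g_t$. It contains $0$, its elements have norm at most $g_t$, and $\cK_tDW^{(t+1)}\subseteq\cK_{t+1}$ for $D\in\cD_\sigma$. We prove by induction that
\[
Y^{(t)}_i-Y^{(t)}_j\in h_{0,t}(i,j)\,\cK_t .
\]
This is clear if $t=0$ or $i=j$. For $i\ne j$, the values $F_t(i)$ and $F_t(j)$ are independent, so
\[
h_{0,t+1}(i,j)=\sum_{k,l}P^{(t)}_{ik}P^{(t)}_{jl}\,h_{0,t}(k,l).
\]
By convexity of $\cK_t$,
\[
v:=(P^{(t)}Y^{(t)})_i-(P^{(t)}Y^{(t)})_j
=\sum_{k,l}P^{(t)}_{ik}P^{(t)}_{jl}\big(Y^{(t)}_k-Y^{(t)}_l\big)\in h_{0,t+1}(i,j)\,\cK_t .
\]
Now $X^{(t+1)}_i-X^{(t+1)}_j=vD$ for some $D\in\cD_\sigma$. Multiplying by $W^{(t+1)}$ completes the induction. Since $\cD_\sigma$ is bounded, the same identity bounds all differences of rows of $X^{(t+1)}$ by a constant times $g_tH_{t+1}$. This gives the bound on $\mu$. \qed

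\section{Proof of Lemma~\ref{lem:barrier}}
\subsection{Notations and auxiliary results}
Put
\[
\omega=\frac{e^{-b-1}}N,\qquad \eta=\frac1{8M},\qquad
n=\lceil 8M\log(2M)\rceil,\qquad \Lambda=r\big\lceil\omega^{-Nr}e^M\big\rceil .
\]
Define $T_{N+1}=0$ and $T_p=n(T_{p+1}+\Lambda)$ for $p=N,\dots,2$. Then
\[
T(M):=T_2=\Lambda\,(n+n^2+\dots+n^{N-1})
\]
has the required size. All times below lie in $[s_0,s_0+T(M)]$. For $s_0\le s\le t$ we have $h_{s_0,t}\le h_{s,t}$, so~\eqref{eq:hyp} also holds with $h_{s,t}$ in place of $h_{s_0,t}$.

For a tuple $\bi\in[N]^p$, let
\[
z_{s,t}(\bi)=\Pr\big(F_{s,t}(i_1),\dots,F_{s,t}(i_p)\text{ are not all distinct}\big),\qquad
\zeta^p_{s,t}=\min_{\bi\in[N]^p}z_{s,t}(\bi).
\]
If $\bi$ has a repeated entry, then $z_{s,t}(\bi)=1$. Otherwise, conditioning on $F_t$ gives
\begin{equation}\label{eq:rec}
z_{s,t+1}(\bi)=\sum_{\bj\in[N]^p}\Big(\prod_{a=1}^pP^{(t)}_{i_aj_a}\Big)z_{s,t}(\bj).
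\end{equation}
For $s\le t\le u$, the map $F_{s,u}=F_{s,t}\circ F_{t,u}$ has independent factors. Hence
\begin{equation}\label{eq:sub}
1-\zeta^p_{s,u}\le(1-\zeta^p_{s,t})(1-\zeta^p_{t,u}).
\end{equation}
In particular, $\zeta^p_{s,t}$ does not decrease when the interval is enlarged.

Finally, if $\bj,\bj'\in[N]^p$ differ only in coordinate $a$, then
\begin{equation}\label{eq:extra}
h_{s,t}(j_a,j'_a)\le z_{s,t}(\bj)+z_{s,t}(\bj')+1-\zeta^{p+1}_{s,t}.
\end{equation}
Indeed, suppose that $F_{s,t}$ separates $j_a$ from $j'_a$, takes distinct values on $\bj$, and takes distinct values on $\bj'$. Then it takes distinct values on the $(p+1)$-tuple $(\bj,j'_a)$, an event of probability at most $1-\zeta^{p+1}_{s,t}$.

\subsection{Induction on the number of walks}
We prove for $p=N+1,N,\dots,2$ that
\begin{equation}\label{eq:claim}
\zeta^p_{s,t}\ge1-\frac1{2M}\qquad\text{whenever }t-s\ge T_p .
\end{equation}
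The case $p=2$ implies the lemma, and the case $p=N+1$ is the pigeonhole principle. Let $2\le p\le N$, and assume~\eqref{eq:claim} for $p+1$.

\paragraph{One layer.}
Fix $s,u$ with $u-s\ge T_{p+1}$, and suppose that $\zeta:=\zeta^p_{s,u}\le\eta$. For $t\ge u$, the function $v_t=z_{s,t}-\zeta$ on $[N]^p$ is nonnegative. Call $\bj$ a \emph{successor} of $\bi$ if $j_a\in\cN_{i_a}$ for all $a$. We claim that for $t\ge u$ and every successor $\bj$ of $\bi$,
\begin{equation}\label{eq:step}
v_{t+1}(\bi)\ge\omega^N\min\{v_t(\bj),\ \eta e^{-M}\}.
\end{equation}
If $\bi$ has a repeated entry, then $v_{t+1}(\bi)=1-\zeta\ge\eta$ and the claim holds. Otherwise~\eqref{eq:rec} holds with $v$ in place of $z$, and all its terms are nonnegative. There are two cases.

\emph{Case 1: $P^{(t)}_{i_ak}\ge\omega$ for all $a$ and all $k\in\cN_{i_a}$.} The term of $\bj$ in~\eqref{eq:rec} gives $v_{t+1}(\bi)\ge\omega^Nv_t(\bj)$.

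\emph{Case 2: $P^{(t)}_{i_ak}<\omega$ for some $a$ and some $k\in\cN_{i_a}$.} Let $\bj^*$ be a successor of $\bi$ in which each coordinate moves to a neighbor of largest attention weight. These weights are at least $1/N$. Let $\bj^\circ$ be $\bj^*$ with coordinate $a$ replaced by $k$. Since $P^{(t)}_{i_aj^*_a}/P^{(t)}_{i_ak}>e^{b+1}$, hypothesis~\eqref{eq:hyp} gives $h_{s,t}(j_a^*,k)>1/M$. By~\eqref{eq:extra} and the induction hypothesis,
\[
z_{s,t}(\bj^*)+z_{s,t}(\bj^\circ)\ge\frac1M-\frac1{2M}=4\eta .
\]
As $\zeta\le\eta$, at least one of $v_t(\bj^*)$ and $v_t(\bj^\circ)$ is at least $\eta$. By~\eqref{eq:hyp} we also have $P^{(t)}_{i_ak}\ge e^{-b-M}/N$. So both tuples have coefficient at least $N^{-p}e^{-b-M}\ge\omega^Ne^{-M}$ in~\eqref{eq:rec}. This proves~\eqref{eq:step}.

\paragraph{A block of $r$ layers.}
From any $\bi$, the definition of $r$ provides a chain of $r$ successors ending in a tuple whose first two entries agree. At that tuple $v_u=1-\zeta\ge\eta e^{-M}$. Applying~\eqref{eq:step} along the chain gives $v_{u+r}(\bi)\ge\omega^{Nr}\eta e^{-M}$. The factor $e^{-M}$ occurs only once, because it is inside the minimum in~\eqref{eq:step}. We have shown that, for $u-s\ge T_{p+1}$,
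\[
\zeta^p_{s,u}\le\eta\quad\Longrightarrow\quad
\zeta^p_{s,u+r}\ge\zeta^p_{s,u}+\omega^{Nr}\eta e^{-M}.
\]

\paragraph{Amplification.}
Using this implication at most $\Lambda/r$ times, we find that $\zeta^p\ge\eta$ on every interval of length $T_{p+1}+\Lambda$. An interval of length at least $T_p$ contains $n$ consecutive intervals of that length. By~\eqref{eq:sub}, it satisfies $1-\zeta^p\le(1-\eta)^n\le1/(2M)$. This is~\eqref{eq:claim}. \qed

\section{Proof of Lemma~\ref{lem:cool}}
Choose $t_0,\theta,\theta'$ with $H_{t_0}<\theta<\theta'<1$. Since $m$ is nondecreasing, $\max_{t\le n}M_t\le\max\{m_n,C_0\}$ for a constant $C_0$. As $\tau(m)\le1/\alpha$, there are arbitrarily large $n$ with
\[
H_{t_0}\max_{t\le n}M_t\le M:=\frac\theta\alpha\log n .
\]
For large such $n$ we have $M\ge1$ and $T(M)\le n^{\theta'}$. Put $s_0=\lfloor n/2\rfloor$. The interval $[t_0,s_0]$ contains at least $n^{1-\theta'}/4$ consecutive intervals of length $T(M)$, and $H$ is at least halved on each. Therefore, for large $n$,
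\begin{equation}\label{eq:early}
M_tH_{s_0}\le2^{-n^{1-\theta'}/4}M\le1\qquad(t\le n).
\end{equation}
Since $M_t\le e^{o(t)}$, we can fix such an $n$ for which also
\begin{equation}\label{eq:late}
M_t\le2^{t/(2T(1))-1}\qquad(t>n).
\end{equation}

Let $s_k=s_0+kT(1)$. We show by induction that $H_{s_k}\le2^{-k}$, the case $k=0$ being clear. Let $s_k\le t<s_{k+1}$. If $t\le n$, then $M_tH_{s_k}\le1$ by~\eqref{eq:early}. If $t>n$, then $(k+1)T(1)>t-s_0\ge t/2$, so $M_t\le2^k$ by~\eqref{eq:late}, and again $M_tH_{s_k}\le1$. The hypothesis with $M=1$ gives $H_{s_{k+1}}\le2^{-k-1}$. Monotonicity of $H$ finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:example}}\label{app:example}
In both cases below, $x^0$ is the indicator vector of a node $v$, and $X^{(0)}=(\1-x^0,x^0)$. All features are nonnegative, so ReLU acts as the identity on the trajectory. The difference quotients of ReLU fill $[0,1]$, and nonzero differences of input rows equal $\pm(1,-1)$. Hence $g_t=\gamma_t$. Both attention functions are $1$-Lipschitz in the second argument. It remains to prove property (2).

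\paragraph{[Case: $\cN_v\ne[N]$ for some $v$]}
Use this $v$, and take
\[
W^{(t)}=\frac{\gamma_t}{\gamma_{t-1}}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\Psi(x,y)=\operatorname{LeakyReLU}(y_1).
\]
Then $X^{(t)}=\gamma_{t-1}(\1-x^t,x^t)$, where $e^{(t)}_{ij}=\gamma_tx^t_j$ and $x^{t+1}=\1-P^{(t)}x^t\in[0,1]^N$. Define
\[
S_0=\{v\},\qquad S_{t+1}=\{i:\cN_i\cap S_t=\emptyset\}.
\]
No edge joins $S_t$ to $S_{t+1}$, so $S_t\subseteq S_{t+2}$. Since $S_0$ and $S_1=[N]\setminus\cN_v$ are nonempty, all $S_t$ are nonempty. They are also proper subsets of $[N]$, because $N\ge2$ and $S_{t+1}$ omits the neighbors of $S_t$.

Let $u_t=\|x^t-\1_{S_t}\|_\infty$, and suppose $u_t\le\eta$. If $i\in S_{t+1}$, then $(P^{(t)}x^t)_i\le u_t$. Otherwise $i$ has a neighbor in $S_t$, so each of its neighbors outside $S_t$ has weight at most $e^{-(1-2\eta)\gamma_t}$. In that case $(P^{(t)}x^t)_i\ge1-u_t-Ne^{-(1-2\eta)\gamma_t}$. Thus
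\begin{equation}\label{eq:err}
u_{t+1}\le u_t+Ne^{-(1-2\eta)\gamma_t}.
\end{equation}
Since $u_0=0$, induction and~\eqref{eq:leak} give $u_t\le\eta$ for all finite $t\le T$.

\paragraph{[Case: $\cG$ is complete with all self-loops]}
Use any $v$, and take $W^{(t)}=(\gamma_t/\gamma_{t-1})I$ and $\Psi(x,y)=-|x_1-y_1|$. This is a GATv2 score, since $|z|$ is a multiple of $\operatorname{LeakyReLU}(z)+\operatorname{LeakyReLU}(-z)$. Now $x^{t+1}=P^{(t)}x^t$. Put $S_t=\{v\}$ for all $t$, and define $u_t$ as before. If $u_t\le\eta$, each node gives itself score $0$, and gives each node on the other side of the partition a score at most $-(1-2\eta)\gamma_t$. So~\eqref{eq:err} holds again. \qed

\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}
\subsection{Proof of Theorem~\ref{thm:main}}
(1) Suppose $M_tH_s\le M$ for $s\le t<s+T(M)$. By~\eqref{eq:feedback}, Lemma~\ref{lem:barrier} applies with $s_0=s$. With~\eqref{eq:markov}, it gives $H_{s+T(M)}\le H_s/2$. Since $H_r<1$, Lemma~\ref{lem:cool} with $\alpha=1$ yields $H_t\le C2^{-t/T(1)}$. Lemma~\ref{lem:dual} and \textbf{B3} now give the result with $q=2^{-1/(2T(1))}$.

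(2) Choose $0<\eta\le1/4$ with $(1-2\eta)\tau(m)>1$, so that $\sum_te^{-(1-2\eta)m_t}<\infty$. Let $\gamma_t=\max\{m_t,\Gamma\}$. By dominated convergence, \eqref{eq:leak} holds with $T=\infty$ for large $\Gamma$. Since $m_t\to\infty$, the network of Lemma~\ref{lem:example} has $M_t=g_t=m_t$ for large $t$. It satisfies $\mu(X^{(t)})\ge\gamma_{t-1}/2$ and $\|X^{(t)}\|_F\le\gamma_{t-1}\sqrt N$. \qed

\subsection{Proof of Corollary~\ref{cor:weights}}
We have $g_t\le Cw_t$. Since $|\sigma(x)|\le|x|$ and $P^{(t)}$ is stochastic, also $\max_i\|Y^{(t)}_i\|\le Cw_t$. Thus $M_t=O(w_t)$ in the first case and $M_t=O(w_t^2)$ in the second. In both cases the network follows $m_t=\log(t+2)$, and Theorem~\ref{thm:main}(1) applies.

The networks of Lemma~\ref{lem:example} have $w_t=\gamma_t$. For the first counterexample, take $\eta=1/4$ and $\gamma_t=4\log(t+\Gamma)$ with $\Gamma$ large.

For the second, replace the two attention functions of Appendix~\ref{app:example} by $(x_1+x_2)y_1$ and $(x_1-x_2)(y_1-y_2)$, respectively. The scores become $\gamma_t^2x^t_j$ and $\gamma_t^2(2x_i^t-1)(2x_j^t-1)$. The score gaps used for~\eqref{eq:err} are then at least $(1-2\eta)\gamma_t^2$ and $2(1-2\eta)^2\gamma_t^2$. With $\eta=1/4$, both equal $\gamma_t^2/2$. The same induction therefore works with $\gamma_t=2\sqrt{\log(t+\Gamma)}$ and $\Gamma$ large. \qed

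\subsection{Proof of Corollary~\ref{cor:finite}}
Let $M=\log T-C\log\log T$, with $C$ large enough that $T(M)\le T$ for large $T$. If $M_t\le M$ for $t<T$, then~\eqref{eq:feedback} with $s=0$ and Lemma~\ref{lem:barrier} give $H_T\le1/2$. Lemma~\ref{lem:dual} then shows that $M^*(T)\ge M$.

Conversely, let $\gamma_t=M=\log T+2\log\log T$ and $\eta=1/M$. Condition~\eqref{eq:leak} reads $Ne^2/(\log T)^2\le1/M$, which holds for large $T$. In the network of Lemma~\ref{lem:example}, two rows of $Y^{(T)}$ differ by at least $(1-2\eta)g_T>g_T/2$. \qed

\section{Proof of Theorem~\ref{thm:multi}}
\subsection{Oversmoothing when $\tau(m)\le1/r$}
Let $\rho^t=\rho|W^{(0)}|\cdots|W^{(t-1)}|$. In this subsection, let $h_t(i,j)$ be the least $h\ge0$ with $|X^{(t)}_i-X^{(t)}_j|\le h\rho^t$, and let $H_t=\max_{i,j}h_t(i,j)$. Then $H_0\le1$ and $|Y^{(t)}_k-Y^{(t)}_l|\le h_t(k,l)\rho^{t+1}$.

Suppose that all heads in layer $t$ give every edge weight at least $\epsilon$. For $k\in\cN_i$ and $l\in\cN_j$, rows $i$ and $j$ of $P^{(t,c)}$ have a coupling with mass at least $\epsilon$ at $(k,l)$. Using it in each channel, and that $\sigma$ is $1$-Lipschitz, we get
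\[
h_{t+1}(i,j)\le\epsilon h_t(k,l)+(1-\epsilon)H_t .
\]
Thus $H_t$ is finite and nonincreasing. If the bound $\epsilon$ holds in layers $t,\dots,t+r-1$, iteration along two walks to a common node gives $H_{t+r}\le(1-\epsilon^r)H_t$. In particular $H_r<1$.

Score gaps in layer $t$ are at most $b+M_tH_t$. So if $t\ge s$ and $M_tH_s\le M$, we may take $\epsilon=e^{-b-M}/N$. Lemma~\ref{lem:cool} applies with $T(M)=r\lceil\epsilon^{-r}\rceil$ and $\alpha=r$. Since $\mu(X^{(t+1)})\le C\bar g_tH_{t+1}$, part (1) follows.

\subsection{A counterexample when $\tau(m)>1/r$}
\paragraph{The channels.}
Choose nodes $a,a'$ at distance $\diam(\cG)\ge2r-1$, and let
\[
S_0=\{i:\dist(i,a)\le\dist(i,a')\}.
\]
The ball of radius $r-1$ around $a$ lies in $S_0$, and the one around $a'$ lies in its complement. A \emph{selector} is a map $f$ with $f(i)\in\cN_i$ for all $i$. Let the selector $f_0$ fix $a$ and $a'$, move the other nodes of $S_0$ one step closer to $a$, and move all remaining nodes one step closer to $a'$. By the triangle inequality, $f_0^{-1}(S_0)=S_0$.

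The channels will form a tree with root $0$. Channel $c$ has a parent $\pi(c)$, with $\pi(0)=0$, a selector $f_c$, and the set $S_c=f_c^{-1}(S_{\pi(c)})$. We build the tree so that the labels
\[
\ell_i=\big(\1_{S_{\pi(c)}}(i)\big)_c\in\{0,1\}^d
\]
are distinct. The root already separates nodes on opposite sides of $S_0$. For each pair $i\ne j$ on the same side, name them so that $i$ is at least as close to the other side as $j$. A shortest path $i=i_n,\dots,i_0$ from $i$ to the other side then avoids $j$. Attach to the root a chain of channels $c_1,\dots,c_n$, where $f_{c_k}$ sends $i_k$ to $i_{k-1}$ and fixes all other nodes. Then
\[
\1_{S_{c_n}}(i)=\1_{S_0}(i_0)\ne\1_{S_0}(j)=\1_{S_{c_n}}(j).
\]
Give $c_n$ a child with the identity selector, so that $\ell_i\ne\ell_j$. The resulting tree has depth at most $N$.

\paragraph{The network.}
Choose $0<\eta\le1/4$ with $(1-2\eta)r\tau(m)>1$. Put
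\[
\gamma_t=\max\{m_t,\Gamma\},\qquad \epsilon_t=Ne^{-(1-2\eta)\gamma_t},\qquad U=4^r\sum_{t\ge0}\epsilon_t^r .
\]
The sequence $\epsilon_t$ is nonincreasing. By dominated convergence we can fix $\Gamma$ with $U+2N\epsilon_0\le\eta$.

Let $X^{(0)}_{\cdot c}=\1_{S_c}$. Let column $c$ of $W^{(t)}$ have the single nonzero entry $\gamma_t/\gamma_{t-1}$, in row $\pi(c)$. Then $\bar g_t=\gamma_t$. Choose continuous maps $\varphi_c:\R^d\to\R^d$ that equal $\ell_{f_c(i)}$ on the closed ball of radius $1/4$ around $\ell_i$, for each $i$. Set
\[
\Psi^{(t,c)}(x,y)=-\big\|y-\gamma_t\varphi_c(x/\gamma_t)\big\|_\infty .
\]
Then \textbf{B2} holds with $b=0$ and $L_t=1$, and the network follows $m$. All entries of $X^{(t)}/\gamma_{t-1}$ lie in $[0,1]$.

\paragraph{The errors.}
Let $E^t_c(i)=|X^{(t)}_{ic}/\gamma_{t-1}-\1_{S_c}(i)|$, so that $E^0=0$. We show by induction that all errors are at most $\eta$. Assume this at all times $s<t$. Then $Y^{(s)}_i/\gamma_s$ is within $\eta$ of $\ell_i$. In head $c$, node $i$ therefore gives $f_c(i)$ a score at least $-\eta\gamma_s$, and every other neighbor a score at most $-(1-\eta)\gamma_s$. Hence, for $s<t$,
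\begin{equation}\label{eq:route}
P^{(s,c)}_{i,f_c(i)}\ge1-\epsilon_s,\qquad
E^{s+1}_c(i)\le E^s_{\pi(c)}(f_c(i))+\epsilon_s .
\end{equation}

We claim that $E^{t'}_0(a)\le U$ for all $t'\le t$. Run a walk from $a$ with the transition matrices $P^{(t'-1,0)},\dots,P^{(0,0)}$. Then $E^{t'}_0(a)$ is the probability that it ends outside $S_0$, and to do so it must reach distance $r$ from $a$. Call a step \emph{bad} if it does not follow $f_0$. A bad step increases the distance from $a$ by at most one.

When the walk first reaches distance $r$, at least $r$ of its last $2r$ steps (or of all its steps, if there are fewer) are bad. This is clear if the walk is at $a$ at some moment of this stretch. If not, the stretch has $2r$ steps, and each step that is not bad decreases the distance. With at most $r-1$ bad steps, the final distance would be at most $(r-1)+(r-1)-(r+1)<r$.

By~\eqref{eq:route}, the probability of at least $r$ bad steps in layers $s,\dots,s+2r-1$ is at most $\binom{2r}{r}\epsilon_s^r$. Summing over $s$ proves the claim. The same argument gives $E_0^{t'}(a')\le U$.

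From any pair $(i,c)$, the map $(i,c)\mapsto(f_c(i),\pi(c))$ reaches $(a,0)$ or $(a',0)$ within $2N$ steps. Iterating~\eqref{eq:route} until that happens, or until time $0$, gives $E^t_c(i)\le U+2N\epsilon_0\le\eta$. This closes the induction. Consequently $X^{(t)}_{a0}-X^{(t)}_{a'0}\ge\gamma_{t-1}/2\to\infty$. \qed

\section{Proof of Theorems~\ref{thm:act} and~\ref{thm:gelu}}
\subsection{Auxiliary results}
In this appendix, let $\rho^t=\bar x|W^{(0)}|\cdots|W^{(t-1)}|$, and let $H_t$ be the least $h\ge0$ with $|X^{(t)}_i|\le h\rho^t$ for all $i$. The rows of $|Y^{(t)}|$ and of $|P^{(t)}Y^{(t)}|$ are at most $H_t\rho^{t+1}$, so their entries are at most $H_tR_t$. By \textbf{A4}, the sequence $H_t\le1$ is nonincreasing, and
\begin{equation}\label{eq:damp}
\mu(X^{(t+1)})\le CR_tH_{t+1},\qquad
H_{t+1}\le(1-\delta(R))H_t\quad\text{if }H_tR_t\le R .
\end{equation}

\begin{lemma}\label{lem:bias}
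Let $\sigma$ satisfy \textup{\textbf{A4}} and fail to be $1$-Lipschitz. Let $\beta_t\ne0$ satisfy $\theta:=\prod_{t\ge0}\sigma(\beta_t)/\beta_t>0$. On some graph satisfying \textup{\textbf{A1}}, there is a network with $\Psi=0$ for which $\mu(X^{(t)})$ is a positive constant and $R_t\le\max\{|\beta_t|/\theta,C\}$. If $(\beta_t)$ is bounded, this network satisfies \textup{\textbf{A3}}.
\end{lemma}

\begin{proof}
Choose $u,u'$ with $|\sigma(u)-\sigma(u')|>|u-u'|$. Join two cliques of size $n$, with all self-loops, by a perfect matching. Consider a vector that is constant on each clique. Uniform averaging preserves the mean of its two values and multiplies their difference by $\lambda=(n-1)/(n+1)$. Put
\[
w=\frac{u-u'}{\lambda(\sigma(u)-\sigma(u'))},\qquad
\nu=\frac{u+u'}2-w\,\frac{\sigma(u)+\sigma(u')}2,
\]
with $n$ so large that $|w|<1$. Let $\xi_0=1$, $\xi_{t+1}=\sigma(\beta_t)$ and
\[
W^{(t)}=\begin{pmatrix}\beta_t/\xi_t&\nu/\xi_t\\0&w\end{pmatrix}.
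\]
If the rows of $X^{(t)}$ on the two cliques are $(\xi_t,\sigma(u))$ and $(\xi_t,\sigma(u'))$, then the pre-activations are $(\beta_t,u)$ and $(\beta_t,u')$. So this form is preserved. With such an input, $\mu(X^{(t)})$ is a positive constant.

The product $|W^{(0)}|\cdots|W^{(t)}|$ is upper triangular. Its diagonal entries are
\[
|\beta_t|\prod_{s<t}\frac{\beta_s}{\sigma(\beta_s)}\le\frac{|\beta_t|}{\theta}
\qquad\text{and}\qquad |w|^{t+1}.
\]
Its upper right entry $y_t$ satisfies $y_t\le|\nu|/\theta+|w|y_{t-1}$ with $y_{-1}=0$, and is therefore bounded. Since $\bar x_1=1$, the remaining assertions follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:act}}
Clearly (b) implies (a). Assume (c) and \textbf{A1}--\textbf{A3}, so that $R_t\le R$ for some $R>0$. If $\delta(R)>0$, then~\eqref{eq:damp} gives exponential oversmoothing. If $\sigma$ is $1$-Lipschitz, then $g_t$ is bounded. The scores are bounded by \textbf{A2}, so Theorem~\ref{thm:main}(1) applies with $L_t=0$. Thus (c) implies (b).

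If (c) fails, then $\sigma$ is not $1$-Lipschitz and $\delta(R)=0$ for some $R$. Choose $0<|\beta_t|\le R$ with $\sigma(\beta_t)/\beta_t\ge1-2^{-t-1}$. Lemma~\ref{lem:bias} shows that (a) fails. \qed

\subsection{Proof of Theorem~\ref{thm:gelu}}
(1) By equivalence of norms, we may assume that \textbf{B2} uses the maximum norm. By \textbf{A1}, there is $k\ge1$ such that any two nodes are joined by a walk of length exactly $k$. Let $t$ be a layer supplied by $(\star)$. All entries in column $c$ of $|X^{(t+1)}|$ are at most $H_t\rho^{t+1}_c$, and one is at most $\delta_0H_t\rho_c^{t+1}$. By \textbf{A4},
\[
|X^{(t+k+1)}|\le P^{(t+k)}\cdots P^{(t+1)}\,|X^{(t+1)}|\,|W^{(t+1)}|\cdots|W^{(t+k)}| .
\]
If the edge weights in these $k$ layers are at least $\epsilon$, the stochastic product has all entries at least $\epsilon^k$. Hence
\[
H_{t+k+1}\le\big(1-(1-\delta_0)\epsilon^k\big)H_t .
\]
In particular $H$ is not identically $1$. Put $M_t=2L_tR_t$. Score gaps are at most $b+M_tH_t$, so $M_tH_s\le M$ with $t\ge s$ allows $\epsilon=e^{-b-M}/N$. Any $2K$ consecutive layers include one supplied by $(\star)$. Lemma~\ref{lem:cool} therefore applies with
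\[
\alpha=k,\qquad m_t=\frac{\log(t+2)}k,\qquad
T(M)=(2K+k+1)\Big\lceil\frac{\epsilon^{-k}}{1-\delta_0}\Big\rceil .
\]
The first inequality in~\eqref{eq:damp} finishes the proof of (1).

(2) For GELU, $\sigma(x)/x$ is the standard normal distribution function, and we set $\psi(R)=R^2/2$. For SiLU, $\sigma(x)/x=1/(1+e^{-x})$, and we set $\psi(R)=R$. In both cases,
\[
0<\delta(R)=1-\frac{\sigma(R)}R\le e^{-\psi(R)},\qquad
\delta(R)=e^{-(1+o(1))\psi(R)}\quad(R\to\infty),
\]
and $\psi(hR)\le h\psi(R)$ for $0\le h\le1$.

Put $M_t=\psi(R_t)$, so that $M_t\le(1+o(1))\log t$. If $t\ge s$ and $M_tH_s\le M$, then $H_tR_t\le\psi^{-1}(M)$. By~\eqref{eq:damp}, we have $H_1<1$, and Lemma~\ref{lem:cool} applies with
\[
\alpha=1,\qquad m_t=1+\max_{s\le t}M_s,\qquad T(M)=\big\lceil1/\delta(\psi^{-1}(M))\big\rceil .
\]
Exponential oversmoothing follows from~\eqref{eq:damp}.

For sharpness, note that $x-\sigma(x)$ is positive for $x>0$ and tends to $0$ as $x\to\infty$. It is therefore not nondecreasing, so $\sigma$ is not $1$-Lipschitz. Let $1<c'<c$ and $\beta_t=c'\psi^{-1}(\log(t+\Gamma))$. Then $1-\sigma(\beta_t)/\beta_t\le(t+\Gamma)^{-c'}$, so $\theta>c'/c$ for large $\Gamma$. The network of Lemma~\ref{lem:bias} does not oversmooth, and it satisfies $R_t\le c\,\psi^{-1}(\log t)$ for all large $t$. \qed

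\end{document}
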